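\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Characterization of log-Chebyshev solutions to multicriteria problems of pairwise comparisons by monotonicity and independence of copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of rating alternatives that are compared in pairs under one or several criteria. We ask why the ratings should be found by log-Chebyshev approximation, and which of the many optimal vectors should be used. Three requirements that mention no distance are imposed. Copying an alternative does not change the ratings, rescaling all comparisons of an alternative rescales its rating, and after any revision of judgments the largest relative gain goes to an alternative with an improved judgment. We find all methods with these properties and show that every one of them is a minimax method. For one criterion there is exactly one, the strict log-Chebyshev approximation. For several criteria, unanimity and equal treatment of criteria leave only the strict max-ordering solution, while unanimity and power invariance leave exactly its weighted versions. Furthermore, for any fixed size of the problem and any feasible bounds on the ratios of ratings, monotonicity alone selects a unique max-ordering solution. The lexicographic ordering and lexicographic max-ordering principles in general admit no monotone selection.
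\end{abstract}

\section{Introduction}

Judgments obtained by comparing alternatives in pairs are rarely consistent, and different methods of turning them into ratings can put the same alternatives in different orders. A standard way to choose among the methods is to state the properties required and determine which methods have them. The geometric mean method has several characterizations of this kind \cite{Fichtner,Barzilai,Csato2018,Csato2019}. The principal eigenvector method \cite{Saaty} is known to fail a number of natural tests, including monotonicity \cite{CsatoPetroczy,BozokiCsato}.

A third approach minimizes the largest error on the logarithmic scale. It leads to problems of tropical algebra, which have been solved for one criterion \cite{Elsner} and for several criteria \cite{Gursoy,KrivulinSergeev}. Krivulin \cite{Krivulin2024} gives complete solutions under bounds on the ratios of ratings for the max-ordering, lexicographic ordering and lexicographic max-ordering principles of optimality.

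This work leaves two questions. First, the Chebyshev distance and the principle of optimality are postulated, and we know of no characterization that derives them. Second, the optimal vector is often not unique. In \cite{KrivulinSergeev,Krivulin2024,Krivulin2026} the solution set is represented by its best and worst differentiating vectors, which may rank the alternatives differently.

In this paper, we answer both questions by studying how ratings respond to changes in the data. One change is the addition of a copy of an alternative, which Belton and Gear \cite{Belton} used to produce a rank reversal in the analytic hierarchy process. Immunity to copies is also required in voting \cite{Tideman} and in the evaluation of artificial agents \cite{Balduzzi,Marris}. Another change is a revision of judgments. We call a method monotone if the largest relative gain in rating always goes to an alternative for which some judgment has improved. The results are as follows.

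\begin{enumerate}
\item For any number of criteria, the methods that are monotone, independent of copies and invariant to row multiplication are exactly the minimax methods of Section~\ref{S-prelim} (Theorem~\ref{T-main}). No continuity or optimization property is assumed.
\item For one criterion, the only such method is strict log-Chebyshev approximation (Corollary~\ref{C-single}). For several criteria, unanimity together with symmetry of criteria or power invariance forces the max-ordering principle or its weighted form (Theorems~\ref{T-sym} and~\ref{T-weight}).
\item In the constrained problem of \cite{Krivulin2024}, exactly one rule for choosing a max-ordering solution is monotone (Theorem~\ref{T-select}). For the two lexicographic principles there is in general no such rule (Theorem~\ref{T-lex}).
\end{enumerate}

The vector singled out by these results is a known object. It is a strict approximation in the sense of Rice \cite{Rice}. Without constraints it is the max-balancing scaling of Schneider and Schneider \cite{Schneider}, which is described in many equivalent ways in \cite{Rothblum}. Anholcer and F\"ul\"op \cite{Anholcer} refine the log-Chebyshev solution set of one pairwise comparison matrix to a unique efficient vector. Our contribution is the proof that no other method meets the requirements.

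Two earlier ideas are related to the proof. Arrow and Hurwicz \cite{Arrow} showed, for decisions under ignorance, that dominance and indifference to duplication leave only the extreme outcomes relevant. Chebotarev and Shamis \cite{Chebotarev} derived an implicit equation for each rating from their axiom of self-consistency, and Lemma~\ref{L-rows}(i) below plays a similar role.

Section~\ref{S-problem} states the problem and the requirements. Section~\ref{S-prelim} constructs the minimax methods, and Section~\ref{S-main} proves that there are no others. Sections~\ref{S-single}, \ref{S-multi} and~\ref{S-constr} treat single-criterion, multicriteria and constrained problems. Section~\ref{S-ex} gives examples, and Section~\ref{S-concl} concludes.

\section{Multicriteria Pairwise Comparison Problems}
\label{S-problem}

\subsection{Log-Chebyshev Approximation}

Let $N$ be a set of $n$ alternatives, compared under $m\geq1$ criteria. Criterion $l$ yields a positive matrix $\bm{C}_{l}=(c_{ij}^{(l)})$ with $c_{ij}^{(l)}c_{ji}^{(l)}=1$. Given a nonnegative matrix $\bm{B}=(b_{ij})$ of constraints, the problem of \cite{Krivulin2024} is to find ratings $\bm{w}$ that attain
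\begin{equation}
\begin{aligned}
\min_{\bm{w}>\bm{0}}\quad&
\left(\max_{i,j}\frac{c_{ij}^{(1)}w_{j}}{w_{i}},\ldots,\max_{i,j}\frac{c_{ij}^{(m)}w_{j}}{w_{i}}\right);\\
\text{s.t.}\quad& b_{ij}w_{j}\leq w_{i},\qquad i,j\in N.
\end{aligned}
\label{P}
\end{equation}
A max-ordering solution minimizes the largest of the $m$ objectives. For $m=1$ it is called a log-Chebyshev solution. Lexicographic ordering minimizes the objectives in a prescribed order. Lexicographic max-ordering minimizes the largest objective, then the second largest, and so on. There are no constraints until Section~\ref{S-constr}.

We fix $m$ and pass to logarithms. A \emph{profile} on $N$ is an array $a=(a_{ij})$ of vectors
\[
a_{ij}=(\log c_{ij}^{(1)},\ldots,\log c_{ij}^{(m)})\in\mathbb{R}^{m},\qquad a_{ji}=-a_{ij}.
\]
Whenever we assign an entry of a profile, the opposite entry is assigned accordingly. A real number $t$ also denotes the vector $(t,\ldots,t)$. Inequalities between vectors, including strict ones, hold in every component.

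The vector $x$ of logarithmic ratings $x_{i}=\log w_{i}$ is taken up to an additive constant. Its \emph{residual profile} $a^{x}$ is given by
\[
a^{x}_{ij}=a_{ij}-x_{i}+x_{j}.
\]
With $\mu(y)=\max_{l}y_{l}$, the max-ordering solutions minimize $\max_{i,j}\mu(a^{x}_{ij})$.

\subsection{Requirements on Rating Methods}

A \emph{method} $F$ assigns ratings $F(a)$ to every profile on every finite nonempty set. Suppose a profile $a$ is revised to a profile $a'$ on the same set. Alternative $i$ is \emph{favoured} if some component of some $a_{ij}$ increases, and \emph{disfavoured} if some such component decreases. It can be both.

\begin{description}
\item[(A1) Independence of copies.] If $\pi:N'\to N$ is onto and $a'_{ij}=a_{\pi(i)\pi(j)}$, then $F(a')_{i}=F(a)_{\pi(i)}$.
\item[(A2) Invariance to row multiplication.] $F(a^{x})=F(a)-x$ for all $x$.
\item[(A3) Monotonicity.] Let $a$ be revised to $a'$, and put $\delta=F(a')-F(a)$. If no member of a proper subset $S\subset N$ is favoured, then the maximum of $\delta$ is attained at some alternative outside $S$.
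\end{description}

Condition (A1) includes independence of the names of alternatives. In particular, alternatives that are carried to one another by a symmetry of the profile have equal ratings. Condition (A2), used in \cite{Csato2017}, says that multiplying all comparisons of one alternative by a factor multiplies its relative rating by that factor.

Condition (A3) says that after a nontrivial revision some favoured alternative has the largest relative gain. Exchanging $a$ and $a'$ gives its dual form: if no member of $S$ is disfavoured, then the minimum of $\delta$ is attained outside $S$. We refer to both forms as (A3). Under (A2), the case of a single revised judgment is equivalent to the rank monotonicity of \cite{CsatoPetroczy}. Thus (A3) extends that property to simultaneous revisions.

\section{Preliminary Definitions, Notation and Results}
\label{S-prelim}

\subsection{Error Scales and Balanced Profiles}

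An \emph{error scale} is a function $e:\mathbb{R}^{m}\to\mathbb{R}$ such that $y\leq z$ implies $e(y)\leq e(z)$ and $y<z$ implies $e(y)<e(z)$. The function $\mu$ is an example. For a finite nonempty set $Y$ of vectors, we write $e(Y)=\max_{y\in Y}e(y)$, and use the same convention for other functions.

A \emph{cut} is a nonempty proper subset $S\subset N$. Its \emph{cut set} in a profile $r$ is
\[
Y_{r}(S)=\{r_{ij}:\ i\in S,\ j\notin S\},
\]
and $Y_{r}(p)$ stands for $Y_{r}(\{p\})$. The profile $r$ is \emph{$e$-balanced} if each of its cut sets $Y$ satisfies
\begin{equation}
e(Y-\varepsilon)<e(-Y+\varepsilon)\qquad\text{for all }\varepsilon>0.
\label{E-bal}
\end{equation}
The set $-Y$ is the cut set of the complement. Hence, for continuous $e$, a profile is $e$-balanced exactly when $e(Y)=e(-Y)$ for all cut sets.

\subsection{Minimax Methods}

The next lemma extends the existence and uniqueness of max-balancing \cite{Schneider} to arbitrary error scales.

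\begin{lemma}
\label{L-Fe}
For any error scale $e$ and profile $a$, there is exactly one vector of ratings $x=F_{e}(a)$ such that $a^{x}$ is $e$-balanced. The method $F_{e}$ satisfies \textup{(A1)--(A3)}. If $e$ is continuous, then $F_{e}(a)$ lexicographically minimizes the list of errors $e(a^{x}_{ij})$, $i\ne j$, sorted in decreasing order.
\end{lemma}

\begin{proof}
Suppose that $a^{x}$ and $(a')^{x'}$ are $e$-balanced. Assume that the set $S$ where $x'-x$ is maximal is proper and has no favoured member. Then, for some $\varepsilon>0$, every residual from $S$ to its complement decreases by at least $2\varepsilon$. The old and new cut sets $Y$ and $Y'$ of $S$ satisfy
\[
e(-Y+\varepsilon)\leq e(-Y'-\varepsilon)<e(Y'+\varepsilon)\leq e(Y-\varepsilon),
\]
contrary to \eqref{E-bal}. This proves uniqueness, by taking $a'=a$, and also (A3).

To prove existence, let $K$ bound the absolute values of all components of $a$, and first let $e$ be continuous. The set of ratings whose errors are all at most $e(K)$ is closed and contains $0$. It is compact, since $x_{j}-x_{i}>2K$ implies $a^{x}_{ij}>K$. Therefore a lexicographic minimizer $x$ exists.

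If a cut $S$ of $a^{x}$ had $e(Y)>e(-Y)$, a small increase of $x$ on $S$ would bring all errors across the cut, in both directions, below $e(Y)$. The other errors would not change, so the sorted list would decrease. Thus $a^{x}$ is $e$-balanced.

For arbitrary $e$ and $\eta>0$, put $e_{\eta}(y)=\int_{0}^{1}e(y+\eta t)\,dt$. This is an error scale with $e(y)\leq e_{\eta}(y)\leq e(y+\eta)$. It is continuous along every line $y+t$, and hence, being monotone, continuous everywhere. The solutions for $e_{\eta}$ obey the same bound $2K$, so they converge to some $x$ along a sequence $\eta\to0$. Fix a cut, and let $Y_{\eta}$ and $Y$ be its residual cut sets for these solutions and for $x$. For fixed $\varepsilon>0$ and small $\eta$ in the sequence,
\[
e(Y-\varepsilon)<e(Y_{\eta})\leq e_{\eta}(Y_{\eta})=e_{\eta}(-Y_{\eta})\leq e(-Y_{\eta}+\eta)<e(-Y+\varepsilon).
\]
Hence $a^{x}$ is $e$-balanced.

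Property (A2) is immediate. For (A1), let $r$ be $e$-balanced and $r'_{ij}=r_{\pi(i)\pi(j)}$. Take a cut $S'$ of $N'$, elements $i\in S'$, $j\notin S'$ and $\varepsilon>0$, and put $\tau=e(r'_{ij}-\varepsilon)$. Call an arc $(u,v)$ of either profile heavy if its entry $y$ satisfies $e(y+\varepsilon)>\tau$. We need a heavy arc entering $S'$.

If $\pi(i)=\pi(j)$, then $(j,i)$ is such an arc. Otherwise, let $R$ be the set reachable from $\pi(j)$ by heavy arcs of $r$. If $\pi(i)\notin R$, then \eqref{E-bal} for $N\setminus R$ gives a heavy arc leaving $R$, which is impossible. So there is a heavy path from $\pi(j)$ to $\pi(i)$. It lifts to a heavy path from $j$ to $i$, which enters $S'$.
\end{proof}

We call the methods $F_{e}$ \emph{minimax methods}. The vector $F_{\mu}(a)$ is a max-ordering solution of \eqref{P}, which we call the \emph{strict solution}.

\section{Characterization of Minimax Methods}
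\label{S-main}

Throughout this section, $F$ is any method that satisfies (A1)--(A3). We recover an error scale from $F$ and then show that $F$ balances every cut on this scale.

\subsection{Rows of Tied Profiles}

A profile $r$ is \emph{tied} if $F(r)$ is constant. By (A2), the profile $a^{F(a)}$ is always tied. A \emph{row} is any set $Y_{r}(p)$ where $r$ is a tied profile with at least two alternatives.

For finite nonempty sets of vectors, write $Y<Z$ if every element of $Y$ is strictly below some element of $Z$, and every element of $Z$ is strictly above some element of $Y$. Define $Y\leq Z$ in the same way. A set $Y$ is \emph{low} if $Y<R$ for some row $R$, and \emph{high} if $R<Y$ for some row $R$.

\begin{lemma}
\label{L-rows}
The following statements hold.
\begin{enumerate}
\item[(i)] No row is low or high.
\item[(ii)] If $p$ has the largest rating in a profile $a$, possibly with ties, then $Y_{a}(p)$ is not low. If $p$ has the smallest rating, then $Y_{a}(p)$ is not high.
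\item[(iii)] For any vector $z$ and row $R$, the sets $\{z,-z\}$ and $R\cup\{z,-z\}$ are rows.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $Y_{r}(p)<Y_{r'}(p')$ for tied profiles $r$ and $r'$. List pairs $(k_{s},k'_{s})$, $s=1,\ldots,L$, with $k_{s}\ne p$, $k'_{s}\ne p'$ and $r_{pk_{s}}<r'_{p'k'_{s}}$, so that all other alternatives of both profiles occur. Apply (A1) to the map $0\mapsto p$, $s\mapsto k_{s}$ and to its primed analogue. We obtain tied profiles $\tilde r$ and $\tilde r'$ on $\{0,\ldots,L\}$ with $\tilde r_{0s}+\varepsilon\leq\tilde r'_{0s}$ for some $\varepsilon>0$ and all $s\geq1$.

Add $\varepsilon$ to each entry $\tilde r_{0s}$ with $s\geq1$. By (A2), alternative $0$ alone has the largest rating in the resulting profile. The revision from $\tilde r'$ to this profile does not favour $0$, which contradicts (A3).

(ii) If $x=F(a)$ is maximal at $p$, then $Y_{a^{x}}(p)\leq Y_{a}(p)$. The set on the left is a row, so the set on the right is not low. The second assertion is proved in the same way.

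(iii) The profile on three alternatives with $a_{12}=a_{23}=a_{31}=z$ is tied by symmetry, so $\{z,-z\}$ is a row.

Now let $R=Y_{r}(p)$ with $r$ tied. Replace $p$ by three copies, which keeps the profile tied, and then set the entries between the copies cyclically equal to $z$. By symmetry, the change $\delta$ in the ratings is the same for the three copies. No other alternative is favoured or disfavoured, so both extremes of $\delta$ are attained on the copies. Hence $\delta$ is constant and the new profile is tied. Each copy has the row $R\cup\{z,-z\}$.
\end{proof}

\subsection{Ordering of Residuals}

Write $y\succ z$ if the set $\{y,-z\}$ is high. Informally, a residual $y$ in favour of an alternative then outweighs a residual $z$ against it.

\begin{lemma}
\label{L-order}
The relation $\succ$ has the following properties.
\begin{enumerate}
\item[(i)] If $y\succ z$, then $y-\varepsilon\succ z+\varepsilon$ for small $\varepsilon>0$, and $y'\succ z'$ whenever $y'\geq y$ and $z'\leq z$.
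\item[(ii)] If $y>z$, then $y\succ z$. The relation $y\succ y$ never holds.
\item[(iii)] If $y\not\succ z$, then $z+\varepsilon\succ y-\varepsilon$ for all $\varepsilon>0$.
\item[(iv)] The relation is transitive.
\item[(v)] There is an error scale $e$ such that $y\succ z$ implies $e(y)>e(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from the definition. If $y>z$ and $v=(y+z)/2$, then $\{v,-v\}<\{y,-z\}$. The set $\{y,-y\}$ is a row and so is not high. This proves (ii).

For (iii), put $y'=y-\varepsilon/2$ and $z'=z+\varepsilon/2$, and take the profile $a_{12}=a_{23}=y'$, $a_{31}=z'$. Then
\[
Y_{a}(1)=\{y',-z'\},\qquad Y_{a}(2)=\{y',-y'\},\qquad Y_{a}(3)=\{z',-y'\}.
\]
If alternative $2$ alone had the largest rating, its residual row would be strictly below the row $\{y',-y'\}$, which is impossible. If alternative $1$ had the largest rating, its residual row $R$ would satisfy $R\leq\{y',-z'\}<\{y,-z\}$, giving $y\succ z$. Thus alternative $3$ has the largest rating, and the same argument gives $z+\varepsilon\succ y-\varepsilon$.

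For (iv), suppose $y\succ z\succ v$ and $y\not\succ v$. By (i) and (iii), we have $y-\varepsilon\succ z\succ v+\varepsilon\succ y-\varepsilon$ for small $\varepsilon$. In the profile $a_{12}=y-\varepsilon$, $a_{23}=v+\varepsilon$, $a_{31}=z$, all three sets $Y_{a}(p)$ are high. This contradicts Lemma~\ref{L-rows}(ii).

For (v), enumerate the rational vectors as $q_{1},q_{2},\ldots$ and define
\[
e(y)=\sum_{k:\ y\succ q_{k}}2^{-k}.
\]
By (i), this function is nondecreasing. If $y\succ z$, then every term of $e(z)$ occurs in $e(y)$ by (iv). A rational vector $q>z$ close to $z$ satisfies $y\succ q\succ z$, so it contributes to $e(y)$ and not to $e(z)$. Hence $e(y)>e(z)$, and $e$ is an error scale by (ii).
\end{proof}

The next lemma is the source of the maximum operation. A residual that outweighs several others separately outweighs them all together.

\begin{lemma}
\label{L-many}
Let $V$ be a finite nonempty set of vectors such that $y\succ v$ for all $v\in V$. Then $V\cup\{-y\}$ is low.
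\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $y-2\varepsilon\succ v$ for all $v\in V$. Form a profile on alternatives $p$, $q$ and $k_{v}$, $v\in V$, by setting
\[
a_{qp}=y,\qquad a_{pk_{v}}=v,\qquad a_{k_{v}q}=y-\varepsilon.
\]
Give the entries between distinct alternatives $k_{v}$ the values $\pm(y-2\varepsilon)$ in any skew-symmetric way.

The set $Y_{a}(q)=\{y,-(y-\varepsilon)\}$ is high. The set $Y_{a}(k_{v})$ consists of $y-\varepsilon$, $-v$ and possibly one or both of $\pm(y-2\varepsilon)$. Take a row $R<\{y-2\varepsilon,-v\}$. If $-(y-2\varepsilon)$ is absent from $Y_{a}(k_{v})$, then $R<Y_{a}(k_{v})$. If it is present, then
\[
R\cup\{y-3\varepsilon/2,\ -(y-3\varepsilon/2)\}<Y_{a}(k_{v}),
\]
and the set on the left is a row by Lemma~\ref{L-rows}(iii). In both cases $Y_{a}(k_{v})$ is high.

By Lemma~\ref{L-rows}(ii), alternative $p$ alone has the smallest rating. Its residual row is therefore strictly above $Y_{a}(p)=V\cup\{-y\}$.
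\end{proof}

\subsection{Complete Description of Methods}

\begin{theorem}
\label{T-main}
For any $m\geq1$, a method satisfies \textup{(A1)--(A3)} if and only if it is the minimax method $F_{e}$ for some error scale $e$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{L-Fe}. For necessity, take $e$ from Lemma~\ref{L-order}(v). It is enough to show that every tied profile $r$ is $e$-balanced, since we can apply this to $a^{F(a)}$ and use uniqueness.

Suppose that \eqref{E-bal} fails for $Y=Y_{r}(S)$ and some $\varepsilon>0$. Then there is $y=r_{pq}$, with $p\in S$ and $q\notin S$, such that $e(y-\varepsilon)\geq e(-z+\varepsilon)$ for all $z\in Y$. Thus $-z+\varepsilon\not\succ y-\varepsilon$, and Lemma~\ref{L-order}(iii) gives $y\succ-z$. Choose $\eta>0$ such that
\begin{equation}
y-2\eta\succ-z+2\eta\qquad\text{for all }z\in Y.
\label{E-eta}
\end{equation}
Note that this includes $z=y$.

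We revise only the entries between alternatives outside $S$. For every $k\notin S\cup\{q\}$ set $r'_{qk}=y-\eta$, and give the entries between two distinct such $k$ the values $\pm(y-2\eta)$.

The set $Y_{r'}(q)$ contains $-y$. Each of its elements $v$ lies in $-Y$ or equals $y-\eta$, so $y\succ v$. For $k\notin S\cup\{q\}$, the set $Y_{r'}(k)$ contains $-(y-\eta)$, and its other elements lie in $-Y$ or equal $\pm(y-2\eta)$. By \eqref{E-eta} and Lemma~\ref{L-order}, all its elements $v$ satisfy $y-\eta\succ v$.

Lemma~\ref{L-many} now shows that $Y_{r'}(k)$ is low for every $k\notin S$. Hence no alternative outside $S$ has the largest rating in $r'$. Since $r$ is tied and no member of $S$ is favoured, this contradicts (A3).
\end{proof}

\section{Solution of Single-Criterion Problem}
\label{S-single}

\subsection{Uniqueness of Method}

For $m=1$, an error scale is a strictly increasing function of one variable. Condition \eqref{E-bal} then says that $\max Y\leq\max(-Y)$, whatever the scale. This gives the following result.

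\begin{corollary}
\label{C-single}
For one criterion, the strict log-Chebyshev method $F_{\mu}$ is the only method that satisfies \textup{(A1)--(A3)}.
\end{corollary}

None of the requirements can be dropped.
\begin{itemize}
\item The geometric mean satisfies (A2). It also satisfies (A3), because the changes $\delta_{i}=n^{-1}\sum_{j}(a'_{ij}-a_{ij})$ sum to zero and can be positive only for favoured $i$.
\item The method that always gives equal ratings satisfies (A1) and (A3).
\item The ratings $x_{i}+\max_{j}a^{x}_{ij}$, where $x=F_{\mu}(a)$, satisfy (A1) and (A2). They differ from $x$ when $n=4$, $a_{12}=a_{23}=a_{31}=1$ and the entries of alternative $4$ are zero.
\end{itemize}

\subsection{Revision of Single Judgments}

Suppose that (A3) is required only for the revision of a single judgment. This means that $F(a)_{i}-F(a)_{k}$ is nondecreasing in $a_{ij}$ for all $j$ and $k$. We call such a method rank monotone. Log-Chebyshev optimality for all sizes is then decided on four alternatives.

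\begin{theorem}
\label{T-four}
Let $m=1$, and let $F$ be rank monotone and satisfy \textup{(A1)} and \textup{(A2)}. If $F$ returns a log-Chebyshev solution whenever $n=4$, then it does so for every $n$.
\end{theorem}

\begin{proof}
Consistent matrices are rated exactly by (A1) and (A2), so we may assume that the optimal error $s$ is positive and $n\geq3$. Given a profile $h$ on a nonempty set $H$ with entries in $[-s,s]$, let $T(h)$ be its extension by two alternatives $i,j$ with $a_{ij}=a_{jk}=a_{ki}=s$ for all $k\in H$.

We prove by induction on $|H|$ that $T(h)$ is tied. For $|H|=1$ this follows by symmetry. For $|H|=2$, each alternative lies with $i$ and $j$ on a cycle of entries $s$, so the only log-Chebyshev solution is constant.

Let $|H|\geq3$. Suppose that the entries of some $k\in H$ can be raised to give a tied profile, and can also be lowered to give a tied profile. Then $T(h)$ is tied, since each difference $x_{k}-x_{k'}$ is nondecreasing in these entries. We use this observation for three alternatives $k_{1},k_{2},k_{3}\in H$, changing only entries within $H$.

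First, we may assume that the off-diagonal entries of $k_{1}$ in $h$ are all $s$ or all $-s$. We treat the first case, as the second differs only in direction. The entries of $k_{2}$ can be raised to make it a copy of $k_{1}$, which gives a tied profile by induction and (A1). So we may assume that they have all been lowered to $-s$. Now $k_{3}$ can be raised to a copy of $k_{1}$ and lowered to a copy of $k_{2}$. This completes the induction.

By (A2), it remains to consider a profile $r$ with entries in $[-s,s]$ and show that $x=F(r)$ has error at most $s$. Fix $i\ne j$. Add $s-r_{ij}$ to all off-diagonal entries of $i$, which increases $x_{i}-x_{j}$ by exactly this amount. Then, for all $k\ne i,j$, lower the entry $(i,k)$ to $-s$ and raise the entry $(j,k)$ to $s$. These steps do not increase the difference between the ratings of $i$ and $j$, and they end in a tied profile $T(h)$. Hence $x_{i}-x_{j}+s-r_{ij}\geq0$, as required.
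\end{proof}

\section{Solution of Multicriteria Problems}
\label{S-multi}

For $m\geq2$, Theorem~\ref{T-main} leaves open how the residuals of the criteria are combined into one error. We settle this with the following conditions, of which power invariance is due to Fichtner (see \cite{Fichtner,Csato2019}).

\begin{description}
\item[(A4) Unanimity.] If for each $l$ the profile of the matrices $\bm{C}_{l},\ldots,\bm{C}_{l}$ has the ratings $x$, then so does the profile of $\bm{C}_{1},\ldots,\bm{C}_{m}$.
\item[(A5) Symmetry of criteria.] Permuting the criteria does not change the ratings.
\item[(A6) Power invariance.] $F(ta)=tF(a)$ for all $t>0$.
\end{description}

We keep the notation of Section~\ref{S-main}.

\begin{lemma}
\label{L-unan}
Let $F$ satisfy \textup{(A1)--(A4)}.
\begin{enumerate}
\item[(i)] If $Y$ is a cut set of a tied profile and $y\in Y$, then there is $z\in Y$ such that $-z+\varepsilon\succ y-\varepsilon$ for all $\varepsilon>0$.
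\item[(ii)] A finite set $Y$ with $\max_{y\in Y}y_{l}=-\min_{y\in Y}y_{l}>0$ for all $l$ is a row.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $y\succ-z$ for all $z\in Y$, then Lemma~\ref{L-order}(i) and (v) give $e(y-\varepsilon)>e(-Y+\varepsilon)$ for small $\varepsilon$. This is impossible, since tied profiles are $e$-balanced. So $y\not\succ-z$ for some $z$, and Lemma~\ref{L-order}(iii) applies.

(ii) Take the alternatives $\{p\}\cup Y$ and put $a_{py}=y$. We define the other entries separately for each criterion $l$. Let $s=\max_{y\in Y}y_{l}$, and choose $y^{+},y^{-}\in Y$ with $l$th components $s$ and $-s$. Give the value $s$ to the pair $(y^{+},y^{-})$ and to the pairs $(y^{+},k)$ and $(k,y^{-})$ for all other $k\in Y$. Give the remaining pairs the value $0$.

For this criterion, no entry exceeds $s$, and the arcs of value $s$ form a strongly connected digraph. Every cut therefore has the maximum $s$ in both directions. As $F=F_{e}$ and $t\mapsto e(t)$ is strictly increasing, the profile in which all criteria repeat this one is tied. By (A4), $a$ is tied, and $Y=Y_{a}(p)$.
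\end{proof}

\subsection{Max-Ordering Solution}

\begin{theorem}
\label{T-sym}
The strict max-ordering method $F_{\mu}$ is the only method that satisfies \textup{(A1)--(A5)}.
\end{theorem}

\begin{proof}
If a cut is balanced for each criterion separately, then it is $\mu$-balanced. Thus $F_{\mu}$ satisfies (A4), and it clearly satisfies (A5).

Conversely, let $Y$ be a cut set of a tied profile. Put $h=\mu(Y)$ and $g=\mu(-Y)$, and suppose $h>g$. Since $h+g\geq0$, we can choose $t$ with $\max(g,0)<t<h$. Let $v_{l}$ be the vector with $t$ in position $l$ and $-t$ elsewhere.

Take $y\in Y$ and $l$ with $y_{l}=h$. For small $\varepsilon$, we have $y-\varepsilon\geq v_{l}+\varepsilon$, and $-z+\varepsilon\leq t-\varepsilon$ for all $z\in Y$. Lemma~\ref{L-unan}(i) gives $t-\varepsilon\succ v_{l}+\varepsilon$. By (A5), this holds for every $l$.

On the other hand, $\{t,-v_{1},\ldots,-v_{m}\}$ is a row by Lemma~\ref{L-unan}(ii). We apply part (i) to its element $t$ and note that $-t\leq v_{1}$. This gives $v_{l}+\varepsilon\succ t-\varepsilon$ for some $l$, a contradiction. Hence all tied profiles are $\mu$-balanced, and $F=F_{\mu}$.
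\end{proof}

\subsection{Weighted Max-Ordering Solution}

\begin{theorem}
\label{T-weight}
A method satisfies \textup{(A1)--(A4)} and \textup{(A6)} if and only if it is the minimax method for a scale
\[
e_{\alpha}(y)=\max_{l:\ \alpha_{l}>0}\alpha_{l}y_{l},
\]
where $\alpha$ is a nonzero vector of nonnegative weights.
\end{theorem}

\begin{proof}
Each of these methods satisfies (A4) for the same reason as $F_{\mu}$, and (A6) because $e_{\alpha}$ is positively homogeneous.

Conversely, (A6) makes $\succ$ invariant under positive scaling. Define
\[
\nu(y)=\inf\{t>0:\ t\succ y\}.
\]
By Lemma~\ref{L-order}, this function is finite, nondecreasing and positively homogeneous. It vanishes for $y\leq0$ and satisfies $\nu(t)=t$ for $t>0$. Moreover, $y\succ z$ implies $\nu(y)\geq\nu(z)$, and $\nu(y+\varepsilon)\to\nu(y)$ as $\varepsilon\downarrow0$.

For any cut set $Y$ of a tied profile and any $y\in Y$, Lemma~\ref{L-unan}(i) therefore gives
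\begin{equation}
\nu(y-\varepsilon)\leq\nu(-Y)\quad\text{for all }\varepsilon>0,
\qquad
\nu(y)\leq\nu(-Y)\quad\text{if }y>0.
\label{E-nu}
\end{equation}
The second inequality follows from the first by homogeneity, since $y-\varepsilon\geq(1-\eta)y$ for any $\eta>0$ and small $\varepsilon$.

Let $u_{l}$ be the unit vectors, and put $\alpha_{l}=\nu(u_{l})$. For any vector $v>0$, the set $\{v,-v_{1}u_{1},\ldots,-v_{m}u_{m}\}$ is a row by Lemma~\ref{L-unan}(ii). From \eqref{E-nu} and monotonicity of $\nu$ we obtain
\[
\nu(v)=\max_{l}\alpha_{l}v_{l}\qquad\text{for all }v>0.
\]
In particular, $\max_{l}\alpha_{l}=1$, and $\nu=e_{\alpha}$ on positive vectors.

Now let $Y$ be a cut set of a tied profile. Let $h$ and $g$ be the componentwise maxima of $Y\cup\{0\}$ and $(-Y)\cup\{0\}$, and let $v>0$ be the componentwise maximum of $h-\varepsilon$ and $g+\varepsilon$. The set $\{v,-g-\varepsilon\}\cup(-Y+\varepsilon)$ has the componentwise maximum $v$ and minimum $-v$, so it is a row. Applying \eqref{E-nu} first to this row and then to $Y$, we get
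\[
e_{\alpha}(v)\leq\max\{\nu(g+\varepsilon),\nu(Y-\varepsilon)\}
\leq\max\{\nu(g+\varepsilon),\nu(-Y)\}=e_{\alpha}(g+\varepsilon).
\]
Letting $\varepsilon\to0$ gives $e_{\alpha}(h)\leq e_{\alpha}(g)$, and the complementary cut gives equality.

If the common value is positive, it equals both $e_{\alpha}(Y)$ and $e_{\alpha}(-Y)$. If it is zero, then all components with positive weight vanish on $Y$. In both cases $e_{\alpha}(Y)=e_{\alpha}(-Y)$, so tied profiles are $e_{\alpha}$-balanced.
\end{proof}

In multiplicative terms, the weights must enter as exponents, and the errors are $(c_{ij}^{(l)}w_{j}/w_{i})^{\alpha_{l}}$. The weighted maximum of \cite{KrivulinSergeev,Krivulin2026} uses factors instead and corresponds to the scale $\max_{l}(y_{l}+\log\alpha_{l})$. Its minimax method satisfies (A1)--(A4), but in general not (A6).

\subsection{Lexicographic Solutions}

A \emph{rule} on a fixed set $N$ assigns ratings to all profiles on $N$. Condition (A3) makes sense for rules. The next statement uses no other requirement.

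\begin{theorem}
\label{T-lex}
Let $n\geq4$ and $m\geq2$. No monotone rule always returns a Pareto-optimal solution of the unconstrained problem \eqref{P}. In particular, none always returns a lexicographic ordering solution or a lexicographic max-ordering solution.
\end{theorem}

\begin{proof}
Consider two profiles with $a_{4k}=(0,1,\ldots,1)$ for all $k\ne4$. In the first, $a_{12}=a_{23}=a_{31}=(0,2,\ldots,2)$. In the second, these three entries are $(2,0,\ldots,0)$. All remaining pairs have zero entries. A criterion that contains the cycle of entries $2$ has error at least $2$ for any ratings.

In the first profile, $x=0$ has errors $(0,2,\ldots,2)$. In the second, the indicator vector of alternative $4$ has errors $(2,0,\ldots,0)$. Each of these vectors minimizes all objectives at once. Each is the only Pareto-optimal solution of its problem, because zero error determines the ratings. In the revision from the first profile to the second, alternative $4$ alone has the largest gain, although it is not favoured.
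\end{proof}

\section{Solution of Constrained Problems}
\label{S-constr}

We now fix $N$, $m$ and the constraints. With $\beta_{ij}=\log b_{ij}\in\mathbb{R}\cup\{-\infty\}$, the feasible set is
\[
X=\{x:\ \beta_{ij}+x_{j}\leq x_{i},\ i,j\in N\},
\]
and we assume that it is nonempty. Two alternatives are in the same \emph{block} if $x_{i}-x_{j}$ is constant on $X$.

A cut $S$ is \emph{free} at $x\in X$ if a small equal increase of $x$ on $S$ is feasible. This means that no constraint $\beta_{ij}+x_{j}\leq x_{i}$ with $j\in S$ and $i\notin S$ is tight. A free cut is a union of blocks. For $x,x'\in X$ and $\delta=x'-x$, feasibility gives
\begin{equation}
\delta_{i}\geq\delta_{j}\ \text{ if constraint $(i,j)$ is tight at }x,
\qquad
\delta_{i}\leq\delta_{j}\ \text{ if it is tight at }x'.
\label{E-tight}
\end{equation}

\subsection{Monotone Selection of Solution}

A \emph{strict solution} of the constrained problem lexicographically minimizes over $X$ the errors $\mu(a^{x}_{ij})$, $i\ne j$, sorted in decreasing order.

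\begin{lemma}
\label{L-strict}
The strict solution exists, is unique and defines a monotone rule. It is the only $x\in X$ such that
\begin{equation}
\mu(Y_{a^{x}}(S))\leq\mu(-Y_{a^{x}}(S))\qquad\text{for every cut $S$ free at }x.
\label{E-free}
\end{equation}
\end{lemma}

\begin{proof}
As in Lemma~\ref{L-Fe}, a minimizer exists by compactness. It satisfies \eqref{E-free}, since otherwise a small increase on $S$ would improve it.

Let $x$ and $x'$ satisfy \eqref{E-free} for $a$ and $a'$. Suppose the set $S$ where $x'-x$ is maximal is proper and has no favoured member. By \eqref{E-tight}, $S$ is free at $x$ and its complement is free at $x'$. The old and new residual cut sets of $S$ then satisfy
\[
\mu(Y')<\mu(Y)\leq\mu(-Y)<\mu(-Y')\leq\mu(Y'),
\]
a contradiction. This proves both uniqueness and monotonicity.
\end{proof}

\begin{theorem}
\label{T-select}
For any fixed $n$, $m$ and feasible constraints, exactly one monotone rule always returns a max-ordering solution of \eqref{P}. It returns the strict solution.
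\end{theorem}

\begin{proof}
For $n\leq2$ the max-ordering solution is unique, so let $n\geq3$. Let $F$ be such a rule and $x=F(a)$. We verify \eqref{E-free} first for complements of blocks and then for all cuts.

\emph{Step 1.} Let $P$ be a block whose complement is a free cut at $x$, and put $h=\mu(Y_{a^{x}}(P))$ and $g=\mu(-Y_{a^{x}}(P))$. We claim that $g\leq h$.

Suppose $h<g$. Lower $x$ on $P$ by a small $\varepsilon>0$ to get $x'\in X$, where $s=g-\varepsilon>h+\varepsilon$. Then $s>0$, since $g+h\geq0$. All components of $r=a^{x'}$ from $P$ to its complement lie in $[-s,s]$. Some entry $r_{pq}$ with $p\in P$ and $q\notin P$ has a component $-s$.

Define a profile $r'$ as follows. Keep $r'_{pq}=r_{pq}$, and set all other entries from $P$ to its complement to $s$. Set $r'_{kq}=s$ for $k\notin P\cup\{q\}$, and give all remaining pairs the entry $0$. Let $a'$ be the profile with $(a')^{x'}=r'$.

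The largest error of $x'$ for $a'$ is $s$. Hence $d=F(a')-x'$ satisfies $d_{i}\geq d_{j}$ whenever $\mu(r'_{ij})=s$. The vector $d$ has a constant value $d_{P}$ on the block $P$, and $d_{q}\geq d_{P}$. For $k\notin P\cup\{q\}$, we have $d_{P}\geq d_{k}\geq d_{q}$. If there is no such $k$, then $P$ has a member other than $p$, which gives $d_{P}\geq d_{q}$. Thus $d$ is constant and $F(a')=x'$.

We pass from $a$ to $a'$ in two revisions. The first changes only the entries within $P$. By (A3), both extremes of the change in ratings are attained on $P$, where this change is constant. So the ratings remain $x$. The second revision disfavours no member of $P$, yet the change $x'-x$ is minimal only on $P$. This contradicts (A3) and proves the claim.

\emph{Step 2.} Let $S$ be free at $x$, put $r=a^{x}$, and suppose that $h=\mu(Y_{r}(S))$ exceeds $g=\mu(-Y_{r}(S))$. Choose $p\in S$ and $q\notin S$ with $\mu(r_{pq})=h$, and choose $t$ with $\max(g,0)<t<h$.

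Revise $r$ within the complement of $S$. Set $r'_{qk}=t$ for all $k\notin S\cup\{q\}$, and give the other pairs within the complement the entry $0$. Let $(a')^{x}=r'$, $x'=F(a')$ and $\delta=x'-x$. By (A3), the set $T$ of alternatives outside $S$ at which $\delta$ attains its maximum over $N$ is nonempty.

Draw an arc $(i,j)$ for each constraint $\beta_{ij}+x'_{j}=x'_{i}$ tight at $x'$. No arc leaves $T$. Indeed, if $i\in T$, then \eqref{E-tight} gives $\delta_{j}=\delta_{i}$. The constraint is thus also tight at $x$, and $j\notin S$ because $S$ is free.

Consequently, $T$ contains a strongly connected component $P$ that no arc leaves. Its complement is free at $x'$, so $P$ is a union of blocks. Summing constraints along a cycle of arcs shows that they are tight on all of $X$. Therefore $P$ is a single block.

If $q\in P$, then $\mu(Y_{r'}(P))\leq t<h\leq\mu(-Y_{r'}(P))$. If $q\notin P$, then $\mu(Y_{r'}(P))\leq\max(g,0)<t\leq\mu(-Y_{r'}(P))$. Since $\delta$ is maximal on $P$, the strict inequality between the two directions persists in $(a')^{x'}$. This contradicts Step~1 for the profile $a'$.

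Hence \eqref{E-free} holds, and Lemma~\ref{L-strict} completes the proof.
\end{proof}

\subsection{Calculation by Tropical Optimization}

Consider max-algebra, with addition $\oplus=\max$ and ordinary multiplication, and let $\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}$. We use the following result \cite[Theorems~3 and~4]{Krivulin2024}. Let $\bm{D}=(d_{ij})$ have nonzero spectral radius, and let $\bm{B}\bm{w}\leq\bm{w}$ have positive solutions. Then the minimum of $\max_{i,j}d_{ij}w_{j}/w_{i}$ over these solutions is
\[
\theta(\bm{D},\bm{B})=\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\operatorname{tr}^{1/k}(\bm{D}\bm{B}^{i_{1}}\cdots\bm{D}\bm{B}^{i_{k}}).
\]
The minimizers are the positive solutions of $(\theta^{-1}\bm{D}\oplus\bm{B})\bm{w}\leq\bm{w}$, and they are generated by the columns of $(\theta^{-1}\bm{D}\oplus\bm{B})^{\ast}$.

The contraction scheme of \cite{Schneider} now takes the following form. Put $\bm{D}=\bm{C}_{1}\oplus\cdots\oplus\bm{C}_{m}$ and $\bm{B}_{0}=\bm{B}$. Alternatives $i$ and $j$ share a block of $\bm{B}_{s-1}$ when the entries $(i,j)$ and $(j,i)$ of $\bm{B}_{s-1}^{\ast}$ have product $1$. While there are several blocks, obtain $\bm{D}_{s}$ from $\bm{D}$ by setting the entries within blocks to zero, and calculate
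\[
\theta_{s}=\theta(\bm{D}_{s},\bm{B}_{s-1}),\qquad\bm{B}_{s}=\theta_{s}^{-1}\bm{D}_{s}\oplus\bm{B}_{s-1}.
\]

Errors within blocks are constant, so the strict solution stays feasible at every step. Some error between two blocks equals $\theta_{s}$ for all minimizers, since otherwise a geometric mean of minimizers would have a smaller objective value. These two blocks merge. After at most $n-1$ steps one block remains, and any column of $\bm{B}_{s}^{\ast}$ is the strict solution.

\section{Illustrative Examples}
\label{S-ex}

\subsection{Constrained Problem}

The four-criteria example of \cite[Section~7]{Krivulin2024} has the constraint $w_{3}\geq w_{4}$ and the matrix
\[
\bm{D}=\begin{pmatrix}1&3&3&4\\1/2&1&3&4\\1/2&2&1&2\\1&1/2&3&1\end{pmatrix}.
\]
Both max-ordering and lexicographic max-ordering leave three of the four normalized ratings in intervals. The above procedure gives $\theta_{1}=3$ with $w_{3}=w_{4}$, then $\theta_{2}=8^{1/2}$ with $w_{2}=2^{1/2}w_{3}$, and finally $\theta_{3}=18^{1/4}$. The monotone rule therefore selects
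\[
\bm{w}=(1,\ 2^{1/2}/\theta_{3},\ 1/\theta_{3},\ 1/\theta_{3})^{T}\approx(1,\ 0.6866,\ 0.4855,\ 0.4855)^{T}.
\]

\subsection{Vacation Plan Problem}

In the problem from \cite{Saaty} solved in \cite[Section~8]{Krivulin2024}, the alternatives are short trips, Quebec, Denver and California. The five criteria give
\[
\bm{D}=\begin{pmatrix}1&7&7&9\\5&1&6&7\\6&2&1&6\\4&7&7&1\end{pmatrix},
\qquad\theta_{1}=378^{1/3}\approx7.2304.
\]
The worst differentiating max-ordering solution and the lexicographic max-ordering solution found there coincide. They equal $(1,6/\theta_{1},6/\theta_{1},\theta_{1}/9)^{T}$ and place Quebec strictly above California.

The entry $d_{43}=7$ comes from the judgment that California is $7$ times better than Denver for entertainment. Suppose this judgment had been $6$. Then $d_{43}=6$, and the other entries of $\bm{D}$ are unchanged. The vector $(1,7/9,6/7,7/9)^{T}$ has objective value $7$. As $d_{24}=d_{42}=7$, this value is optimal, and every max-ordering solution has $w_{2}=w_{4}$.

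Thus, under both rules, raising a judgment in favour of California from $6$ to $7$ moves California from a tie with Quebec to a place below it. The strict solution of the original problem has $\theta_{2}=7$ and keeps the tie:
\[
\bm{w}=(1,\ \theta_{1}/9,\ 6/\theta_{1},\ \theta_{1}/9)^{T}\approx(1,\ 0.8034,\ 0.8298,\ 0.8034)^{T}.
\]

\section{Conclusion}
\label{S-concl}

We have described all methods of rating alternatives that are monotone, independent of copies and invariant to row multiplication. These requirements force a minimax treatment of errors, and for one criterion they force strict log-Chebyshev approximation. With unanimity and symmetry of criteria, they force the max-ordering principle as well. Within that principle, monotonicity alone removes the nonuniqueness of the solution, with or without constraints.

The requirements have a cost. A judgment whose residual is smaller than the maximum in every cut it crosses has no local influence on the strict solution. Also, by Theorem~\ref{T-lex}, no monotone rule can guarantee Pareto optimality for the vector of the $m$ maximum errors.

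One question remains open. We have not determined whether rank monotonicity can replace (A3) in Corollary~\ref{C-single}, and Theorem~\ref{T-four} is only a partial result in this direction. For $m\geq2$, it cannot replace (A3) in Theorem~\ref{T-sym}. The geometric mean of the strict solutions for the separate criteria is a different method that is rank monotone and meets all the other conditions of that theorem.

\end{document}
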